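# Trader Multiflow and Box-Multicut Gaps in Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornaz, Grappe and Lacroix showed that the maximum trader multiflow equals the minimum box-multicut when the union $G+H$ of the supply and demand graphs is series-parallel. We study how far this relation extends up to a multiplicative factor, for instances without compulsory demands and with fractional multiflows allowed. The worst factor is exactly 2 when $G+H$ is planar. Our main result is that it is $\Omega(n^{1/4})$ when $G+H$ is projective-planar, even if $G$ is a planar graph on $n$ vertices with all terminals on one face. In these examples $H$ is a union of $k$ stars and the factor is $\Omega(k)$, which is best possible in terms of $k$. Over a minor-closed class of supply graphs, the worst factor is $O(\log n)$ if the class excludes a planar graph, and $\Omega(n^{1/4})$ otherwise. For series-parallel $G$ and arbitrary $H$, it is at most 24.

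*Keywords:* trader multiflow, box-multicut, integrality gap, planar graph

## 1. Introduction

We consider a connected undirected *supply graph* $G=(V,E)$, whose edges are *links*, and a *demand graph* $H=(V,R)$, whose edges are *nets*. For a net $r$, the set of paths of $G$ joining its ends is $\mathcal P(r)$, and $\mathcal P$ is the union of these sets. Given capacities $c\in\mathbb Z_+^E$, profits $\ell\in\mathbb Z_+^R$ and costs $u\in(\mathbb Z_+\cup\{+\infty\})^E$, the following linear programs are dual to each other.

$$
(P)\quad \min\{c^\top x:\ x(P)\ge \ell_r \text{ for all } r\in R,\ P\in\mathcal P(r);\ \ \mathbf 0\le x\le u\}
$$

$$
(D)\quad \max\Big\{\sum_{r\in R}\ell_r\, y(\mathcal P(r))-u^\top z:\ \sum_{P\ni e}y_P\le c_e+z_e \text{ for all } e\in E;\ \ y,z\ge\mathbf 0\Big\}
$$

An *instance* is a tuple $(G,H,c,\ell,u)$ for which $(P)$ is feasible. We write $\tau^*$ for the common optimum and $\tau$ for the integer optimum of $(P)$. The *gap* of the instance is $\tau/\tau^*$. If $\tau^*=0$, rounding up gives $\tau=0$, and we set the gap to 1.

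The integer solutions of $(D)$ are the *trader multiflows* of Cornaz, Grappe and Lacroix [1], in the case where no demand is compulsory. The trader is paid for the flow that is routed and may buy extra capacity. The number $\tau$ is their minimum cost of a *box-multicut*. They proved that both programs have integer optima when $G+H$ is series-parallel, by showing that the circuit inequalities of such a graph form a box-totally dual integral system. This extends a theorem of Cornaz [2]; see [3] for later work on these systems. The equality $\tau=\tau^*$ fails for $K_4$, so on larger minor-closed classes one can only ask for a small gap.

For ordinary multicuts, where $\ell=\mathbf 1$ and $u=+\infty$, the gap is small. It is $O(\log |R|)$ in general [4]. It is bounded when $G$ excludes a fixed minor [5, 6], and the optimal dependence on that minor is known [7]. For $G+H$ planar, Garg, Kumar and Sebő [8] placed its supremum between $3/2$ and $2$. Integer multiflows can be far from $\tau^*$ already when $G$ is planar [9], which is why we compare $\tau$ with the fractional optimum.

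General bounds $\ell$ and $u$ also express multicut in acyclic digraphs. To see this, number the vertices in topological order. Replace each arc $(v,v')$ by two links in series, one with $c=0$ and $u=v'-v$, the other with the capacity of the arc and $u=1$. Give a pair $s<t$ the profit $t-s+1$. The examples of Chuzhoy and Khanna [10] then yield polynomial gaps in general graphs. On planar digraphs this reduction gives at most $O(\log^2 n)$, by a theorem of Kawarabayashi and Sidiropoulos [11]. Length-bounded cuts [12] are a different problem: they have polynomial gaps for a single pair, whereas $\tau=\tau^*$ when there is one net. We know of no earlier polynomial lower bound on $\tau/\tau^*$ in a proper minor-closed class.

*Contribution.* We construct instances of gap $\Omega(n^{1/4})$ in which $G$ is a planar graph on $n$ vertices, all terminals lie on one face, and $G+H$ is projective-planar (Theorem 1). Hence neither the constant bound for planar multicuts nor the polylogarithmic bound for planar directed multicuts extends to box-multicuts.

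Upper bounds show that several features of these instances cannot be improved. If $G+H$ is planar, the supremum of the gap is exactly 2 (Theorem 5). The gap never exceeds the vertex cover number of $H$, which our instances reach up to a constant factor, and it is at most 24 if $G$ is series-parallel (Theorem 7). Excluding any planar graph as a minor of $G$ brings the gap down to $O(\log n)$ (Corollary 8).

Compulsory demands have to be left out for such bounds to hold. Take a claw with $c=2$ and $u=+\infty$, and a triangle of nets of profit 1 on its leaves. Then $\tau^*=3$ and $\tau=4$. Attach a link with $c=0$ and $u=1$, parallel to a net of profit 0 and compulsory demand 3. In the model of [1], the two optima become 0 and 1, although $G+H$ is planar.

*Outline.* Section 2 contains the construction, and Section 3 the upper bounds. The construction needs a set of points with a certain covering property, whose existence is proved in the Appendix.

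*Definitions.* We write $[k]=\{0,\dots,k-1\}$ and $x(F)=\sum_{e\in F}x_e$. The distance in $G$ for lengths $x$ is $\mathrm{dist}_x$. A *terminal* is an end of a net, and $G+H=(V,E\cup R)$. *Series-parallel* means without a $K_4$ minor. The *treedepth* $\mathrm{td}(G)$ is the least number of levels of a rooted forest on $V$ in which every link joins a vertex to one of its ancestors.

In [1], a box-multicut is a vector $x\in\mathbb Z_+^{E\cup R}$ with $x\le u$ on $E$, $x\ge\ell$ on $R$, and $x_e\le x(C\setminus\{e\})$ for every circuit $C$ of $G+H$ and every $e\in C$. Its restriction to $E$ is feasible for $(P)$. Conversely, if $x$ is an integer solution of $(P)$, then $\mathrm{dist}_x$ defines a box-multicut of no greater cost. So $\tau$ is indeed the minimum cost of a box-multicut.

## 2. A polynomial gap in planar supply graphs

As in the known directed examples [10, 13], each net will have cheap cuts, but the cuts of different nets will be nearly disjoint. Here these cuts follow discrete lines in $k$ directions of the plane, and we bound their overlaps by a discrete form of Córdoba's argument for Kakeya sets [14]. Bit reversal was used to draw discrete lines in [15], and grids with column-dependent lengths were used to steer shortest paths in [16].

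We first describe the lines, and then build the graph around them. No constant has been optimized.

### 2.1. Segments and staircases

Let $k\ge2$ be a power of two, and set
$$T=2^{20}k,\qquad N=3T.$$
We work with points $(t,h)$, where $0\le t\le kN$ is the *time* and $0\le h\le 4kN$ is the *height*.

For $t\in[kN]$, *step* $t$ leads from time $t$ to time $t+1$. Its *class* $\kappa(t)\in[k]$ is obtained by reversing the $\log_2k$ binary digits of $t \bmod k$. The steps are grouped into $N$ *rounds* of $k$ consecutive steps, so each round has one step of each class. For $p\in[T]$, *phase* $p$ consists of rounds $3p$, $3p+1$ and $3p+2$. Its *middle times* are the integers $t$ with $(3p+1)k\le t<(3p+2)k$. A *site* is a point whose time is a middle time and whose height is an odd integer. There are $6k^2T^2$ sites.

The nets will be indexed by the pairs $r=(a,i)\in[k]^2$. For integer $t$, let
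$$\varphi_r(t)=2Na+2\,|\{t'\in[t]:\kappa(t')<i\}|.$$
The *$r$-level* of $(t,h)$ is $h-\varphi_r(t)$. For $p\in[T]$ and $j\in[k]$, the *segment* $\sigma(r,p,j)$ is the set of the $k$ sites of phase $p$ whose $r$-level is $2j+1$.

A *staircase* for $r$ is a sequence of $T$ segments $\sigma(r,p,j_p)$, $p\in[T]$, where $j_0=0$, $j_{p+1}-j_p\in\{0,1\}$, and all $j_p$ belong to $[k]$.

### 2.2. The instances

**Theorem 1.** *For every power of two $k\ge2$, there is an instance with the following properties.*

*(i) $G$ is planar, has $O(k^4)$ vertices, and has all terminals on its outer face.*

*(ii) The nets form $k$ stars, and $G+H$ embeds in the projective plane.*

*(iii) The vector $c$ is 0-1, and the entries of $\ell$ and $u$ are $O(k^5)$.*

*(iv) The gap is at least $2^{-29}k$.*

*Proof.* We start from the following fact, proved in the Appendix.

**Claim 2.** *There is a set $\Pi$ of at most $2^{38}k^3$ sites, called* pins, *with the following property. However one staircase is chosen for each $r\in[k]^2$, there are at least $768k^3$ distinct pins each of which is the only pin of some chosen segment.*

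Set $B=50Nk^2$. We build $G$, with integer lengths $w\ge\mathbf 0$, in four stages.

*The strip.* Take the points $(t,h)$ in the above range with $2t$ and $h$ integer. For each step $t$ and each $t'\in\{t,t+\frac12\}$, join $(t',h)$ to

- $(t'+\frac12,h)$ by a *flat* link of length $B$;
- $(t'+\frac12,h+1)$, if $h<4kN$, by a *rising* link of length $B+3\kappa(t)+1$.

This is a plane graph, a piece of a sheared grid. Its *sources* are $s_a=(0,2Na)$ for $a\in[k]$. Its *gates* are $g_b=(kN,2Nb+2k)$ for $b\in[2k-1]$.

*The ramps.* A *ramp* in step $t$ is a link from $(t,h)$ to $(t+1,h+1)$, of length $2B+3\kappa(t)$. It is drawn inside the face with corners $(t,h)$, $(t+\frac12,h)$, $(t+1,h+1)$ and $(t+\frac12,h+1)$, so ramps preserve planarity. For each $r=(a,i)$ and each segment $\sigma(r,p,j)$ containing a pin, add two ramps:

- an *entry ramp* from $r$-level $2j$ to $2j+1$, in the step of class $i$ of round $3p$;
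- an *exit ramp* from $r$-level $2j+1$ to $2j+2$, in the step of class $i$ of round $3p+2$.

*The pin links.* Split each pin into two vertices. One keeps the links on its left and the other keeps those on its right. Join them by a *pin link* of length 0.

*The collector.* For $r=(a,i)$ and $b\in[2k-1]$, let
$$\mu_r=6N(k-a)+2(a+i),\qquad f(b)=12Nk^2-(3N-1)b^2+(6Nk+N-6k)b.$$
The $\mu_r$ are distinct and positive, and $0\le f(b)\le26Nk^2$. To the right of the strip, place a rectangular grid with rows $b\in[2k-1]$, from bottom to top, and with one column for each $r$. Order the columns from left to right by decreasing $\mu_r$, and let $n_r\in\{1,\dots,k^2\}$ be the position of column $r$. Horizontal links have length $B$, and the vertical links of column $r$ have length $\mu_r$. Join $g_b$ to the first vertex of row $b$ by a link of length $B+f(b)$. Let $q_r$ be the top vertex of column $r$.

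The net $r=(a,i)$ joins $s_a$ to $q_r$. Property (i) holds by construction.

The outer face meets $s_0,\dots,s_{k-1}$ in this order, and then the vertices $q_{(a,i)}$, grouped by increasing $a$. Draw $G$ inside a disc and mark $2k^2$ equally spaced points on its boundary. Without crossings, join each source to $k$ consecutive marked points and each $q_r$ to one marked point. The point of $q_{(a,i)}$ is then antipodal to a point of $s_a$. Identifying antipodal boundary points proves (ii).

For $i\in[k]$ and $r=(a,i)$, define
$$D_i=2BkN+3Ni^2+(6k-N)i,$$
$$\Lambda_r=D_i+f(a+i)+Bn_r+(2k-2-a-i)\mu_r.$$
Set $\ell_r=\Lambda_r+1$. Set $c_e=u_e=1$ on the pin links, and $c_e=0$, $u_e=w_e$ on the other links. This gives (iii).

Call a path $P\in\mathcal P(r)$ *tight* if $w(P)=\Lambda_r$. A path crossing the strip from left to right *follows direction* $i$ if it takes

- two rising links in each step of class less than $i$,
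- two flat links in each step of class greater than $i$,
- two flat links or a ramp in each step of class $i$.

**Claim 3.** *Let $r=(a,i)$. Every path of $\mathcal P(r)$ has length at least $\Lambda_r$. Every tight path begins with a path from $s_a$ to $g_{a+i}$ that follows direction $i$. Conversely, every such path from $s_a$ to $g_{a+i}$ extends to a tight path.*

*Proof.* Give abscissa $2t$ to the vertices at time $t$, and abscissa $2kN+n$ to the $n$th column of the collector. The length of a link is at least $B$ times the difference between the abscissas of its ends. Moreover,
$$\Lambda_r-B(2kN+n_r)\le 3Nk^2+26Nk^2+14Nk^2<B.$$
So a path of $\mathcal P(r)$ along which the abscissa ever decreases is longer than $\Lambda_r$.

Let $P\in\mathcal P(r)$ be any other path. It leaves the strip once, at some gate $g_b$. In the strip its height grows by $2N(b-a)+2k$. This number lies between $0$ and $2kN$, so $m:=b-a$ belongs to $[k]$.

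Consider a step of class $\kappa$ and put $\Delta=\kappa-m$. From the length of $P$ in this step, subtract $2B$, and subtract $3m$ for each unit of height gained. The remainder is as follows.

| two flat links | one flat, one rising | two rising links | a ramp |
|:-:|:-:|:-:|:-:|
| $0$ | $3\Delta+1$ | $6\Delta+2$ | $3\Delta$ |

For $\Delta<0$, only two rising links give the minimum. For $\Delta>0$, only two flat links do. For $\Delta=0$, two flat links and a ramp do. Hence the length of $P$ in the strip is at least
$$2BkN+3m(2Nm+2k)+N\sum_{\kappa=0}^{m-1}\big(6(\kappa-m)+2\big)=D_m,$$
with equality if and only if $P$ follows direction $m$.

In the collector, $P$ uses at least $2k-2-b$ vertical links. They lie in the first $n_r$ columns, so each has length at least $\mu_r$. Therefore
$$w(P)\ge D_{b-a}+f(b)+Bn_r+(2k-2-b)\mu_r=\Lambda_r+(b-a-i)^2.$$
For the last equality, the terms depending on $b$ sum to $b^2-2(a+i)b$, and the two sides agree at $b=a+i$. This proves the first two assertions. For the third, continue along row $a+i$ and then up column $r$. ∎

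**Claim 4.** *Every tight path of $\mathcal P(r)$ contains at least $k$ pin links. Moreover, let $p_0<\dots<p_{k-1}$ be phases such that each $\sigma(r,p_j,j)$ contains a pin. Then some tight path uses only pins of these $k$ segments.*

*Proof.* Let $r=(a,i)$. On a path following direction $i$, the $r$-level at integer times increases by one at each ramp and is otherwise constant. By Claim 3, a tight path goes from $r$-level 0 to $r$-level $2k$. For each $j\in[k]$, it therefore takes a ramp from level $2j$, in a step of class $i$.

This ramp was added for some pair $(a',i)$. The levels for $(a',i)$ and $(a,i)$ differ by $2N|a'-a|$, and $N>k$, so $a'=a$. The ramp is thus the entry ramp of a segment $\sigma(r,p,j)$ containing a pin. Round $3p+1$ has no ramp, so the path runs through the whole segment. This gives $k$ distinct pin links.

For the second assertion, follow direction $i$ from $s_a$, taking exactly the entry and exit ramps of the given segments. This path ends at $g_{a+i}$. At the middle times of the other phases its height is even, so it meets no other pin. Claim 3 extends it to a tight path. ∎

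Let $x$ equal $1/k$ on the pin links and $w$ on the other links. A tight path satisfies its constraint in $(P)$ by Claim 4. Any other path of $\mathcal P(r)$ has length at least $\Lambda_r+1$, because $w$ is integer. So $(P)$ is feasible and
$$\tau^*\le|\Pi|/k\le2^{38}k^2.$$

Now let $x$ be an integer solution of $(P)$, and let $S$ be the set of pins whose link has value 1. Since $x\le w$ on the other links, every tight path meets $S$. Call a segment *open* if it contains a pin and is disjoint from $S$.

For each $r$, start with $j_0=0$. Put $j_{p+1}=j_p+1$ if $\sigma(r,p,j_p)$ is open, and $j_{p+1}=j_p$ otherwise. If this sequence reached $k$, Claim 4 would give a tight path avoiding $S$. So it defines a staircase for $r$ with fewer than $k$ open segments.

Apply Claim 2 to these $k^2$ staircases. Each of the $768k^3$ pins obtained is either in $S$ or the only pin of an open chosen segment. Fewer than $k^3$ chosen segments are open, so $c^\top x=|S|\ge767k^3$. Thus $\tau\ge2^9k^3$, and (iv) follows. $\square$

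Integer trader multiflows have value at most $\tau^*$. So in these instances the two sides of the min-max relation of [1] also differ by a factor $\Omega(k)$.

## 3. Upper bounds on the gap

We now show what happens to Theorem 1 when the projective plane is replaced by the plane, when $H$ has fewer stars, or when $G$ is taken from a smaller class.

### 3.1. Planar unions

Garg, Kumar and Sebő [8] use planar duality to turn multicuts into 2-edge-connectivity augmentations. The same idea turns box-multicuts into survivable networks.

We need the following theorem of Jain [17]. Take a multigraph with nonnegative costs and integer upper bounds on its edges, and with integer requirements on some pairs of vertices. Consider the vectors $x\ge\mathbf 0$ within the bounds such that every cut has value at least the requirement of each pair it separates. If such a vector exists, then there is an integer one whose cost is at most twice the minimum.

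**Theorem 5.** *If $G+H$ is planar, then the gap is at most 2. This constant cannot be lowered, even if $G$ is also series-parallel.*

*Proof.* Let $L=\max_r\ell_r$. Replacing each $u_e$ by $\min\{u_e,L\}$ changes neither $\tau$ nor $\tau^*$. In the planar dual of $G+H$, give the dual of a link $e$ the cost $c_e$ and the bound $u_e$. Give the dual of a net $r$ the cost 0 and the bound $L$, and put the requirement $L+\ell_r$ on its two ends.

We may fix $x_r=L$ for every net. A cut with no net then has no requirement, and a cut with two or more nets is satisfied. A cut whose only net is $r$ requires its links to have total value at least $\ell_r$.

The cuts of the dual are the edge-disjoint unions of circuits of $G+H$. One whose only net is $r$ contains $P\cup\{r\}$ for some $P\in\mathcal P(r)$, and each set $P\cup\{r\}$ is itself such a cut. So the constraints are equivalent to those of $(P)$, and Jain's theorem gives $\tau\le2\tau^*$.

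For the lower bound, let $m\ge2$ and take vertices $o,p_1,\dots,p_m,q_1,\dots,q_{m-1}$, with

- links $op_i$ with $c=1$ and $u=1$;
- links $q_iq_{i+1}$ with $c=0$ and $u=1$;
- links $q_ip_{i+1}$ with $c=0$ and $u=m-i$;
- nets $p_iq_i$ with $\ell=m-i+1$.

Draw the zigzag $p_1q_1p_2q_2\cdots p_m$ between two horizontal lines, with the $p_i$ on the upper line and $o$ above it. This shows that $G+H$ is planar. Since $G-o$ is a forest, $G$ is series-parallel.

We may take $x=u$ on the links of capacity 0. In $G-o$, the distance from $p_j$ to $q_i$ is then $m-i$ if $j>i$, and at least $m-i+2$ if $j\le i$. So the path constraints reduce to $x_{op_i}+x_{op_j}\ge1$ for all $i<j$. Hence $\tau=m-1$ and $\tau^*=m/2$. $\square$

### 3.2. Rounding potentials

The remaining bounds use the classical rounding of distances at a random threshold. Some care is needed because no link may exceed its upper bound.

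Let $x\ge\mathbf 0$ be lengths on $G$. A *potential* is a pair $(A,\pi)$, where $A$ is a set of arcs obtained by orienting links in one or both directions, and $\pi:V\to\mathbb R$ satisfies $\pi(v')-\pi(v)\le x_{vv'}$ for all $(v,v')\in A$. It *certifies* a path if the ends can be named $p$ and $q$ so that the path, traversed from $p$ to $q$, uses only arcs of $A$, and $\pi(q)-\pi(p)\ge\mathrm{dist}_x(p,q)$.

**Lemma 6.** *Let $C,M\ge1$ be integers. Suppose that for all lengths $x$ there is a family of potentials such that each link appears in at most $M$ of them, and each path of $\mathcal P$ is a concatenation of at most $C$ certified paths. Then the gap is at most $CM$.*

*Proof.* Let $x^*$ be optimal for $(P)$, and let $\xi_e$ be the fractional part of $x_e^*$. Apply the hypothesis to
$$x_e=\lfloor x^*_e\rfloor+\min\{1,C\xi_e\}.$$
Choose $\theta$ uniformly in $[0,1)$. Let $\bar x_e$ be the maximum of $\lfloor x_e\rfloor$ and of the numbers $\lfloor\pi(v')+\theta\rfloor-\lfloor\pi(v)+\theta\rfloor$, taken over the potentials $(A,\pi)$ of the family and the orientations $(v,v')\in A$ of $e$.

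We have $\bar x_e\le\lceil x_e\rceil=\lceil x_e^*\rceil\le u_e$. For a given potential, only one orientation of $e$ can give a positive number, and this number exceeds $\lfloor x_e\rfloor$ with probability at most $x_e-\lfloor x_e\rfloor$. So the expectation of $\bar x_e$ is at most $Mx_e\le CMx^*_e$.

It remains to check that $\bar x(P)\ge\ell_r$ for every $P\in\mathcal P(r)$ and every $\theta$. Split $P$ into at most $C$ certified paths $P_j$, and let $Q_j$ be a shortest path for $x$ between the ends of $P_j$. Telescoping gives $\bar x(P_j)\ge\lfloor x(Q_j)\rfloor$. The $Q_j$ form a walk between the ends of $r$, so $\sum_jx^*(Q_j)\ge\ell_r$.

Let $F_j$ be the sum of $\xi_e$ over the links of $Q_j$ with $C\xi_e<1$. There is an integer $m_j$ such that $x(Q_j)=m_j+CF_j$ and $x^*(Q_j)\le m_j+F_j$. Therefore
$$\bar x(P)\ge\sum_jm_j+\big\lfloor C\max_jF_j\big\rfloor\ge\Big\lfloor\sum_j(m_j+F_j)\Big\rfloor\ge\ell_r.\qquad\square$$

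Part (iii) below is a counterpart of the constant bound of Salmasi, Sidiropoulos and Sridhar [18] for series-parallel digraphs.

**Theorem 7.** *The gap of an instance with at least one net is at most*

*(i) the vertex cover number of $H$;*

*(ii) $2\,\mathrm{td}(G)$;*

*(iii) 24, if $G$ is series-parallel.*

*Proof.* (i) For each vertex $s$ of a minimum vertex cover of $H$, take the potential $\mathrm{dist}_x(s,\cdot)$ on all arcs. Apply Lemma 6 with $C=1$.

(ii) Fix a forest realizing the treedepth. For a vertex $v$, consider the subgraph induced by $v$ and its descendants, and let $G_v$ be its component containing $v$. Take as a potential the distance from $v$ in $G_v$, on all arcs of $G_v$. Each link lies in at most $\mathrm{td}(G)$ of these subgraphs. Every path has a vertex $v$ that is an ancestor of all its other vertices, and $v$ splits it into two certified paths.

(iii) Adding links with $c=0$ and $u=+\infty$ changes neither optimum. So we may assume that $G$ is built from single links by series and parallel compositions, with poles $o$ and $o'$. Orient it from $o$ to $o'$. By induction on the compositions, every vertex lies on a path from $o$ to $o'$, every such path is directed, and every circuit is the union of two directed paths with the same first and last vertices.

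We also need the following fact. *Every directed path $P$, from $p$ to $q$ say, has a vertex $m$ lying on all directed paths from $o$ to $q$ and on all directed paths from $p$ to $o'$.* If $P$ contains a pole, take that pole. If the last composition is in series and $P$ contains the common vertex of the two parts, take that vertex. Otherwise $P$ lies in one part and avoids its poles, and induction applies.

Take three potentials:

- $\pi_0=\mathrm{dist}_x(o,\cdot)$, on all arcs;
- $\pi_1$, the directed distance from $o$, on the arcs of the orientation;
- $\pi_2$, the directed distance to $o'$, on the reversed arcs.

By the fact above, a directed path splits at $m$ into a part certified by $\pi_2$ and a part certified by $\pi_1$.

Let $P$ be any path, from $s$ to $t$. Let $Q_s$ and $Q_t$ be the paths from $o$ to $s$ and to $t$ in a shortest-path tree. Let $p$ be the last vertex of $P$ on $Q_s$, and $q$ the first vertex of $P[p,t]$ on $Q_t$. Then $\pi_0$ certifies $P[s,p]$ and $P[q,t]$.

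The inner vertices of $P[p,q]$ avoid the tree $Q_s\cup Q_t$, which contains $p$ and $q$. So $P[p,q]$ has at most one link or lies on a circuit. It thus consists of at most three directed paths, each traversed forwards or backwards, and hence of at most six certified paths. Lemma 6 applies with $M=3$ and $C=8$. $\square$

By Theorems 1 and 7(i), the worst gap for planar supply graphs and demand graphs with a vertex cover of size $k$ is $\Theta(k)$. In terms of the number of vertices, we obtain a dichotomy.

**Corollary 8.** *Let $\mathcal G$ be a minor-closed class, and let $\gamma(n)$ be the supremum of the gap over the instances whose supply graph belongs to $\mathcal G$ and has at most $n$ vertices.*

*(i) If $\mathcal G$ excludes a planar graph, then $\gamma(n)=O(\log n)$.*

*(ii) Otherwise $\gamma(n)=\Omega(n^{1/4})$. If moreover $\mathcal G$ excludes some graph, then $\gamma(n)=O(\sqrt n)$.*

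*Proof.* The lower bound is Theorem 1. Graphs excluding a fixed planar minor have bounded treewidth [19], and hence balanced vertex separators of bounded size. Graphs excluding any fixed minor have balanced vertex separators of size $O(\sqrt n)$ [20]. Removing separators recursively gives treedepth $O(\log n)$ and $O(\sqrt n)$, respectively. Now apply Theorem 7(ii). $\square$

These bounds leave a range of exponents open. Is the gap $O(n^{1/4})$, up to logarithmic factors, for every planar supply graph?

## Appendix A.

Claim 2 rests on the fact that staircases of different nets overlap little, however they are chosen.

**Lemma 9.** *Choose one staircase for each $r\in[k]^2$. Then each of them shares at most $8k^2$ sites with the union of the others.*

*Proof.* Staircases for $(a,i)$ and $(a',i)$ with $a\ne a'$ are disjoint, because $N>k$.

Consider the staircases for $(a,i)$ and $(a',i')$, where $\Delta=i'-i>0$, given by sequences $(j_p)$ and $(j'_p)$. At a middle time $t$ of phase $p$, half the difference between their heights is
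$$\delta(t)=N(a'-a)+|\{t'\in[t]:i\le\kappa(t')<i'\}|+j'_p-j_p. \tag{A.1}$$
Within a phase, $\delta$ is nondecreasing. Between the middle times of two consecutive phases lie two full rounds. There the cardinality in (A.1) grows by at least 2, while $j'_p-j_p$ drops by at most 1, so $\delta$ increases strictly. The zeros of $\delta$ are therefore consecutive times of a single phase, and no step between them has its class in $[i,i')$.

Let $\lambda$ be the largest power of two with $2\lambda-1\le\Delta$, so that $\lambda>\Delta/4$. The interval $[i,i')$ contains $\lambda$ consecutive integers starting at a multiple of $\lambda$. By bit reversal, the steps with these classes form a residue class modulo $k/\lambda$. So the two staircases share at most $k/\lambda<4k/\Delta$ sites.

The cardinality in (A.1) lies between 0 and $N\Delta$, and $|j'_p-j_p|<N$. Thus $\delta$ can vanish only if $0\le a-a'\le\Delta$. Once one of $a,a'$ is fixed, at most $\Delta+1\le2\Delta$ values remain for the other.

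A staircase therefore shares at most $2\Delta\cdot4k/\Delta=8k$ sites with all the staircases of any one other direction. Summing over the directions proves the lemma. $\square$

*Proof of Claim 2.* Make each site a pin independently with probability $1/(64k)$. We use Chernoff's bounds for a sum $X$ of independent 0-1 variables:
$$\Pr[X\le\eta/2]\le e^{-\eta/8}\ \text{ if } \mathbb E X\ge\eta,\qquad \Pr[X\ge2\eta]\le e^{-\eta/3}\ \text{ if }\mathbb E X\le\eta.$$
A staircase is determined by the phases, fewer than $k$, after which $j_p$ increases. So each $r$ has at most $(eT/k)^k\le e^{15k}$ staircases. We bound the probabilities of three bad events.

*Too many pins.* The expected number of pins is $6k^2T^2/(64k)=3\cdot2^{35}k^3$. By Markov's inequality, there are more than $2^{38}k^3$ pins with probability at most $3/8$.

*Too many crowded segments.* Call a segment *crowded* if it contains at least two pins. This has probability at most $\binom k2(64k)^{-2}\le2^{-13}$. The segments of a staircase are disjoint, and in expectation at most $128k$ of them are crowded. So the probability that some staircase has more than $256k$ crowded segments is at most
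$$k^2e^{15k}e^{-128k/3}\le k^2e^{-27k}.$$

*Too few private pins.* Fix a choice of one staircase for each $r$. Call a site *private* if it belongs to exactly one of them. By Lemma 9, each chosen staircase has at least $T-16k\ge T/2$ segments with at least $k/2$ private sites. Such a segment contains a private pin with probability at least $1-e^{-1/128}\ge1/256$.

These events are independent, since they concern disjoint sets of sites. The expected number that occur is at least $k^2T/512=2048k^3$. So fewer than $1024k^3$ chosen segments contain a private pin with probability at most $e^{-256k^3}$. There are at most $e^{15k^3}$ choices of staircases, so this happens for some choice with probability at most $e^{-241k^3}$.

The three bounds sum to less than 1. Take a set $\Pi$ for which no bad event occurs. For every choice of staircases, at least $1024k^3$ chosen segments contain a private pin, and at most $256k^3$ chosen segments are crowded. Hence at least $768k^3$ chosen segments contain exactly one pin, which is private. These pins are distinct, as required. $\square$
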